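# A Sharp Computational Threshold for Bayesian Feature Selection with Arbitrarily Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian feature selection for L2 penalized linear regression requires a sum over all subsets of $p$ features. Fisher and Mehta approximated this sum by an Ising model when the penalty $\lambda$ exceeds $n(1+pr)$, where $n$ is the sample size and $r$ is the typical correlation between features. We show that computation with the exact posterior has a sharp threshold that depends on neither $p$ nor $r$. For standardized features and a Gaussian spike-and-slab prior with fixed inclusion odds $w\le1$, there is a constant $\kappa(w)$ with the following properties. If $\lambda/n$ is fixed above $\kappa$, the usual Gibbs sampler has relaxation time polynomial in $p$ for every design and every response. If $\lambda/n$ is fixed below $\kappa$, the relaxation time can be exponential, and it is NP-hard in the worst case to tell whether the data lower the probability of a feature or raise it above $0.99$. The constant $\kappa$ is the smallest ratio at which the marginal likelihood, at fixed noise variance, is log-concave in the response for all designs. We do not obtain it in closed form. For the flat prior we prove that $0.44<\kappa\le1$, and that the relaxation time is at most $25p$ whenever $\lambda\ge n$. As $w\to0$, $\kappa$ grows at least like $\ln(1/w)$ and at most like $\ln^2(1/w)$.

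## I. Introduction

A genomic study often regresses one trait, measured on $n$ individuals, on $p\gg n$ strongly correlated features. Many subsets of the features then fit about equally well, and it is natural to report a posterior probability that each feature is relevant [2, 3]. These probabilities are sums over $2^p$ models. They are usually estimated with a Gibbs sampler, without a guarantee that it has converged.

Fisher and Mehta [1] asked when a strong prior makes this calculation fast. They expanded the log posterior in the inverse of the L2 penalty $\lambda$ and obtained an Ising model, the Bayesian Ising Approximation (BIA). They estimated that the expansion breaks down at
$$\lambda^*=n(1+pr),$$
where $r$ is the root-mean-squared correlation between features, and they took $\lambda^*$ as the boundary of the strongly regularized regime. Correlations make this regime very restrictive. In their gene expression data, $\lambda^*$ is about $8000n$, and all the posterior probabilities they report lie within $0.001$ of $1/2$. This raises the question of whether the calculation becomes hard below $\lambda^*$, or whether only the expansion fails.

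Later guarantees also restrict the correlations. The mixing bounds of Yang, Wainwright and Jordan [4] and of Zhou et al. [5] use conditions on the design and signal under which the posterior concentrates on one model. Kumar, Sarkar, Tian and Zhu [6, 7] allow a diffuse posterior, but use Gaussian or restricted isometry designs and data drawn from the model. Montanari and Wu [8] allow any response, provided the spectrum of $X^TX$ is sufficiently narrow. In the other direction, best subset selection is NP-hard [9], but this does not say how much regularization removes the difficulty.

Here we show that, for fixed prior odds, the worst-case boundary between easy and hard problems is a line $\lambda=\kappa n$. At any fixed ratio $\lambda/n$ above $\kappa$, the Gibbs sampler works in polynomial time on all datasets. At any fixed ratio below $\kappa$, no algorithm does so unless NP = RP. The noise variance may be known, or integrated out as in [1]. For the flat prior of [1], the condition $\lambda\ge n$ suffices. This is $\lambda^*$ with the correlation term deleted. To our knowledge, no sharp computational threshold was previously known for this posterior.

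The closest analogues concern Ising models. Their Gibbs sampler is fast when the spectrum of the coupling matrix has width less than one [10], and sampling is NP-hard beyond that width [11]. Guo, Spielman and Zhang [12] recently gave a sufficient condition involving only one end of a spectrum. These results do not apply to the exact posterior, which has interactions of every order.

Section II describes the model. Section III states the theorems and explains the ideas behind them. Section IV treats (A) a single feature, (B) equally correlated features, and (C) the gene expression problem of [1]. Section V discusses what remains open. The remaining proofs are in the Appendix.

## II. Bayesian Linear Regression

Let $y\sim\mathcal N(X\beta,\sigma^2I)$, where the $n\times p$ design $X$ has columns $x_j$. The data are *standardized* if $y$ and every $x_j$ sum to zero and have squared norm $n$. Our upper bounds use only $|x_j|^2\le n$, which we assume throughout.

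A model is a set $S\subseteq\{1,\dots,p\}$ of relevant features. Under the prior, each feature belongs to $S$ independently with odds $w\in(0,1]$, that is, with probability $q=w/(1+w)$. The flat prior is $w=1$. Given $S$ and $\sigma$, the coefficients are independent, with $\beta_j\sim\mathcal N(0,\sigma^2/\lambda)$ for $j\in S$ and $\beta_j=0$ otherwise. Write
$$\ell=\frac\lambda n,\qquad \epsilon=\frac1\ell,\qquad Z=\frac X{\sqrt\lambda},\qquad \Sigma_S=I+Z_SZ_S^T,\qquad E_S=y^T\Sigma_S^{-1}y .$$
The columns of $Z$ satisfy $|z_j|^2\le\epsilon$.

Give $\sigma^2$ the prior $(\sigma^2)^{-a_0-1}e^{-b_0/\sigma^2}$ with $a_0,b_0\ge0$, and assume $y\neq0$. The posterior, which for $w=1$ is that of [1], is
$$\pi(S)\propto w^{|S|}(\det\Sigma_S)^{-1/2}\left(b_0+\tfrac12E_S\right)^{-(a_0+n/2)}. \tag{1}$$
If $\sigma$ is known, the posterior is
$$\pi(S)\propto w^{|S|}(\det\Sigma_S)^{-1/2}\exp\left(-E_S/2\sigma^2\right). \tag{2}$$

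One step of the Gibbs sampler picks a feature uniformly and resamples its membership in $S$ given all the others. The *relaxation time* $t_{\rm rel}$ is the inverse of the spectral gap of this chain.

The threshold is defined through the marginal likelihood, or *evidence*, of $u=y/\sigma$:
$$P_Z(u)=\sum_Sq^{|S|}(1-q)^{p-|S|}\,\mathcal N(u;0,\Sigma_S). \tag{3}$$

## III. The Computational Threshold

### A. Main Results

Define
$$\kappa(w)=\inf\left\{k>0:\ P_Z\text{ is log-concave for every }Z\text{, of any size, with all }|z_j|^2\le1/k\right\}. \tag{4}$$
We will see that $0<\kappa<\infty$. Log-concavity also holds at $k=\kappa$, because $P_Z$ is the pointwise limit of $P_{cZ}$ as $c\uparrow1$.

**Theorem 1 (Sharp threshold).** *Fix $w\in(0,1]$, $a_0,b_0\ge0$ and the ratio $\ell=\lambda/n>0$. The following statements hold for each of the posteriors (1) and (2).*

*(a) If $\ell>\kappa(w)$, then for all $n$, $p$, $y$ and all $X$ with $|x_j|^2\le n$,*
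$$t_{\rm rel}\le2\left(1+\frac{\sqrt{1+\epsilon}}w\right)p\,(ep)^{2L},\qquad L=\frac1w\left(1+\frac1{\ell-\kappa}\right)^{3/2}.$$

*(b) If $\ell<\kappa(w)$, there are a constant $c>0$ and standardized datasets with $p\to\infty$ for which $t_{\rm rel}\ge e^{cp}$. Moreover, for rational $\ell<\kappa(w)$ and every $\xi\in(0,1/2)$, it is NP-hard to distinguish*
$$\pi(1\in S)<q\qquad\text{from}\qquad\pi(1\in S)>1-\xi,$$
*even for standardized datasets with $p>n$, given to polynomially many digits.*

The second theorem locates $\kappa$ and gives a linear relaxation time in an explicit range.

**Theorem 2 (Location of the threshold).** *The bounds on $t_{\rm rel}$ below hold for (1) and (2), for all $n$, $p$, $y$ and all $X$ with $|x_j|^2\le n$.*

*(a) For the flat prior, $0.44<\kappa(1)\le1$. If $w=1$ and $\lambda\ge n$, then $t_{\rm rel}\le25p$.*

*(b) For every $w\in(0,1]$, we have $\kappa(w)>0$ and*
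$$\tfrac12\left(\ln\tfrac1w-1\right)\le\kappa(w)\le8\left(2+\ln\tfrac1w\right)^2 .$$
*If $\lambda\ge8(2+\ln\frac1w)^2\,n$, then $t_{\rm rel}\le5p/w$.*

In part (b), $w$ may depend on $p$. For example, a prior with $w=1/p$ needs a penalty of order at most $n\ln^2p$.

### B. Computing the Posterior Probabilities

The Gibbs kernel is an average of projections, so its eigenvalues are nonnegative. After $t$ steps from an initial law $\pi_0$, the total variation distance to $\pi$ is therefore at most
$$\tfrac12\,\max_S\sqrt{\pi_0(S)/\pi(S)}\;e^{-t/t_{\rm rel}}. \tag{5}$$
Deleting a feature multiplies $\pi$ by at most $\sqrt{1+\epsilon}/w$ (Appendix A). Hence the full model has probability at least $(1+\sqrt{1+\epsilon}/w)^{-p}$. Started there, the sampler converges in polynomially many steps under either upper bound.

For (1), one can instead start from a draw of the prior. Since $I\preceq\Sigma_S\preceq(1+\epsilon p)I$, the marginal likelihoods of any two models differ by a factor of at most $(1+\epsilon p)^{n+a_0}$. For $w=1$ and $\lambda\ge n$, the error is thus at most $\xi$ after
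$$25p\left[\tfrac12(n+a_0)\ln(1+p)+\ln(1/\xi)\right]$$
steps. Each step is a rank-one update of $\Sigma_S^{-1}$ and takes $O(n^2)$ arithmetic operations. Averaging $O(\xi^{-2}\ln p)$ independent runs gives all $p$ inclusion probabilities to within $2\xi$, with high probability. No $p\times p$ matrix is needed.

### C. Remarks

The series in [1] is controlled by $Z_S^TZ_S$, whose largest eigenvalue can grow in proportion to $p$. The effect of *deleting* features from $S$ is controlled by $Z_S^T\Sigma_S^{-1}Z_S$, whose eigenvalues are always less than one. In physical terms, the included features screen their own interactions. Both upper bounds are arranged so that only deletions need to be estimated.

To prove Theorem 1(a), we reveal the features in random order and follow the conditional variance. This is in the spirit of the martingale method of Lu and Yau [13] and of spectral independence [14]. The new ingredient is Lemma 1, which turns log-concavity in the response into control of the discrete variables. Auxiliary log-concave variables are also used in [8, 15], under conditions on the width of the spectrum.

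For Theorem 1(b), we turn any failure of log-concavity into a system with two phases. We then use the phases as bits in a reduction, as Sly [16] did for the hard-core model. Because this works for an arbitrary failure, the two halves of Theorem 1 meet at the same constant even though its value is unknown.

Theorem 2 uses a discrete Bochner inequality [17, 18]. The resulting criterion for a spectral gap is due to Chen, Chen, Chen, Yin and Zhang [19], and Göbel et al. [20] gave its Bochner proof. We verify the criterion for deletions using Mehler's formula. The calculation leaves a positive term to spare, which absorbs the uncertainty in $\sigma$ and also proves log-concavity.

## IV. Examples

### A. A Single Feature

Take one observation and one feature with $z^2=1/\ell$, and put $\rho=1/(1+\ell)$. Then
$$P_Z(u)\propto e^{-u^2/2}\left(1+w\sqrt{1-\rho}\;e^{\rho u^2/2}\right).$$
The inclusion probability $\pi_1(u)$ has odds $w\sqrt{1-\rho}\,e^{\rho u^2/2}$. It rises from a value below $q$ toward $1$ as $|u|$ grows. Differentiating twice and eliminating $u$ gives
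$$(\ln P_Z)''=-1+\rho\left[\pi_1+2\pi_1(1-\pi_1)\ln\frac{\pi_1}{(1-\pi_1)\,w\sqrt{1-\rho}}\right]. \tag{6}$$

For $w=1$, $\ell=0.44$ and $\pi_1=5/6$, the bracket exceeds $1.445$, while $1/\rho=1.44$. So (6) is positive and $\kappa(1)>0.44$.

For general $w$, take $\pi_1=1/2$. Then (6) is positive if $\ell<\frac12(\ln\frac1w-1)$. It is also positive for all sufficiently small $\ell$. This proves all the lower bounds on $\kappa$ in Theorem 2.

### B. Features with a Constant Correlation

If all pairs of features have a fixed correlation $r>0$, then $\lambda^*$ grows linearly with $p$. Nevertheless, for the flat prior, the relaxation time is at most $25p$ already at $\lambda=n$.

Very small negative correlations can cause slow mixing. Apply the construction of Appendix C to the single feature above. It produces a Gram matrix proportional to $I-c\,\mathbf 1\mathbf 1^T/p$, with $0<c<1$. The features then have constant correlation $-c/(p-c)$, the ratio $\lambda/n$ tends to $0.44$, and the relaxation time is exponential in $p$. Thus the size of the correlations is a poor guide to the difficulty of the calculation.

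### C. Gene Expression

The soybean data in [1] have $n=200$, $p=28395$ and $\lambda^*\approx1.65\times10^6$. Theorem 2 applies for all $\lambda\ge200$.

The two ranges describe very different priors. For standardized features, the prior expected ratio of signal variance to noise variance is $qp/\lambda$. With $q=1/2$, the condition $\lambda\ge\lambda^*$ keeps this ratio below $0.009$. The condition $\lambda\ge n$ allows it to be as large as $70$. When $p\gg n$, the tractable regime therefore includes priors under which the features together explain almost all of the variance.

## V. Discussion

For fixed prior odds, Bayesian feature selection with a Gaussian slab has a sharp worst-case threshold in $\lambda/n$. It lies where the evidence ceases to be log-concave for some design. The ordinary Gibbs sampler succeeds at every ratio above it. Unless NP = RP, no expansion, variational method or more elaborate sampler has a polynomial-time guarantee for all datasets at a ratio below it.

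Several questions remain. We have not determined $\kappa$ exactly, and we do not know whether a single feature is the worst case in (4). We make no claim at $\ell=\kappa$. The exponent in Theorem 1(a) diverges as $\ell\downarrow\kappa$, and the relaxation time may in fact be $O(p)$ for every $\ell>\kappa$. Finally, the hard datasets are specially constructed, so typical data may remain tractable at much smaller penalties.

## Appendix

### A. Preliminaries

We use two classical results.

* **Prékopa's theorem** [22]. Marginals of log-concave functions are log-concave.
* **The Brascamp–Lieb inequality** [23]. If a probability density is $e^{-c|x|^2/2}$ times a log-concave function, with $c>0$, then $\operatorname{Var}h\le c^{-1}\mathbb E|\nabla h|^2$ for smooth $h$.

Put $\theta=1/\sigma$ and $g=\sqrt\lambda\,\theta\beta$. Let $\varphi$ denote the standard normal density in any dimension. The joint posterior of $(S,g_S,\theta)$ is proportional to
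$$w^{|S|}\,\varphi(g_S)\,\varphi(\theta y-Z_Sg_S)\,\omega(\theta),\qquad\omega(\theta)=\theta^{n+2a_0-1}e^{-b_0\theta^2}\mathbf 1_{\theta>0}. \tag{S1}$$
The function $\omega$ is log-concave. When the variance is known, $\theta$ is fixed.

For distinct $i,j\in S$, define the deletion ratios
$$d_j(S)=\frac{\pi(S\setminus j)}{\pi(S)},\qquad d_{ij}(S)=\frac{\pi(S\setminus\{i,j\})}{\pi(S)}.$$
Deleting a feature amounts to setting its coefficient to zero in (S1). This gives the Savage–Dickey formulas [21]
$$d_j=\frac{P(g_j=0\mid S,y)}{w\,\varphi(0)},\qquad d_{ij}=\frac{P(g_i=g_j=0\mid S,y)}{w^2\varphi(0)^2}, \tag{S2}$$
where the numerators are densities. Since $\det\Sigma_S\le(1+\epsilon)\det\Sigma_{S\setminus j}$ and $E_S\le E_{S\setminus j}$, we have
$$d_j\le d_{\max}:=\sqrt{1+\epsilon}/w .$$

For a function $f$ of the model and $j\in S$, write $f_j(S)=f(S)-f(S\setminus j)$. Let
$$\mathcal D(f)=\mathbb E\sum_{j\in S}d_jf_j^2 .$$
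The Dirichlet form of the Gibbs sampler is $p^{-1}\mathbb E\sum_{j\in S}\frac{d_j}{1+d_j}f_j^2$. Consequently,
$$\operatorname{Var}f\le K\,\mathcal D(f)\ \text{ for all }f\quad\Longrightarrow\quad t_{\rm rel}\le K(1+d_{\max})\,p. \tag{S3}$$

### B. Above the Threshold: Proof of Theorem 1(a)

Let $\delta=1-\kappa/\ell\in(0,1)$. Then $\epsilon/(1-\delta)=1/\kappa$ and $\epsilon/\delta=1/(\ell-\kappa)$.

Fix a set $T$ of features and a subset $G\subseteq T$. A subscript $G$ will denote conditioning on $S\cap T=G$. For $j\in G$, put $\bar d_j=\mathbb E_Gd_j$.

**Lemma 1.** *For all real numbers $c_j$,*
$$\operatorname{Var}_G\Big(\sum_{j\in G}c_jd_j\Big)\le L\sum_{j\in G}c_j^2\,\bar d_j .$$

*Proof.* Split the standard Gaussian noise in $\theta y$ as $\sqrt\delta\,\zeta+\sqrt{1-\delta}\,\zeta'$, with $\zeta$ and $\zeta'$ independent standard Gaussians. Set
$$W=(g_G,\zeta),\qquad B=[\,Z_G\ \ \sqrt\delta\,I\,],\qquad R=S\setminus T .$$
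After integrating out $g_R$, the conditional posterior of $(W,R,\theta)$ is proportional to
$$\varphi(W)\,\omega(\theta)\,w^{|R|}\,\mathcal N\!\left(\theta y-BW;\,0,\,(1-\delta)I+Z_RZ_R^T\right). \tag{S4}$$

Summing over $R$ gives a constant multiple of
$$\varphi(W)\,\omega(\theta)\,P_{Z'}\!\left(\frac{\theta y-BW}{\sqrt{1-\delta}}\right),\qquad Z'=\frac{Z_{T^c}}{\sqrt{1-\delta}}.$$
The columns of $Z'$ have squared norm at most $1/\kappa$, so $P_{Z'}$ is log-concave. If the variance is unknown, integrate out $\theta$ using Prékopa's theorem. In either case, the density of $W$ is $\varphi(W)$ times a log-concave function. Therefore
$$\operatorname{Var}_Gh(W)\le\mathbb E_G|\nabla h(W)|^2. \tag{S5}$$

We next write $d_j$ as the conditional expectation of a smooth function of $W$. Let $\Pi$ be the orthogonal projection onto $\ker B$. By (S4), $\Pi W$ is a standard Gaussian on $\ker B$, independent of $((I-\Pi)W,R,\theta)$. For $j\in G$, let $e_j$ be the coordinate vector of $g_j$. Then
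$$g_j=m_j+\langle\Pi e_j,W\rangle,\qquad m_j=\langle(I-\Pi)e_j,W\rangle .$$
The second summand is a centered Gaussian with variance $\tau_j^2=|\Pi e_j|^2$, independent of $(m_j,S)$.

The vector with $g$-part $e_j$ and $\zeta$-part $-z_j/\sqrt\delta$ lies in $\ker B$. Its inner product with $e_j$ is $1$, and its squared norm is at most $1+\epsilon/\delta$. Hence $\tau_j^{-2}\le1+\epsilon/\delta$.

Formula (S2) now gives
$$d_j(S)=\mathbb E[\psi_j(m_j)\mid S],\qquad\psi_j(m)=\frac1{w\tau_j}e^{-m^2/2\tau_j^2}.$$
Since $x^2e^{-x^2/2}\le1$, we have $(\psi_j')^2\le\psi_j/(w\tau_j^3)\le L\psi_j$.

Apply (S5) to $h=\sum_jc_j\psi_j(m_j)$. Its gradient is $(I-\Pi)\sum_jc_j\psi_j'(m_j)e_j$, whose squared norm is at most $\sum_jc_j^2\psi_j'(m_j)^2$. Thus
$$\operatorname{Var}_G\Big(\sum_jc_jd_j\Big)=\operatorname{Var}_G\mathbb E[h\mid S]\le\operatorname{Var}_Gh\le L\sum_jc_j^2\,\bar d_j.\qquad\square$$

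Let $f$ be any function of the model. Take $c_j=\operatorname{Cov}_G(f,d_j)/\bar d_j$, and apply Cauchy–Schwarz to $\operatorname{Cov}_G(f,\sum_jc_jd_j)$. Lemma 1 yields
$$\sum_{j\in G}\frac{\operatorname{Cov}_G(f,d_j)^2}{\bar d_j}\le L\operatorname{Var}_Gf. \tag{S6}$$

Write $\bar f(G)=\mathbb E_Gf$. The ratio of the probabilities of $\{S\cap T=G\setminus j\}$ and $\{S\cap T=G\}$ is $\bar d_j$, and
$$\bar f(G\setminus j)=\mathbb E_G[d_j\,f(S\setminus j)]/\bar d_j .$$
It follows that
$$\bar f(G)-\bar f(G\setminus j)=\frac{\mathbb E_G[d_jf_j]-\operatorname{Cov}_G(f,d_j)}{\bar d_j}.$$
Using $(\mathbb E_G[d_jf_j])^2\le\bar d_j\,\mathbb E_G[d_jf_j^2]$ and (S6), we obtain
$$\sum_{j\in G}\bar d_j\left(\bar f(G)-\bar f(G\setminus j)\right)^2\le2\,\mathbb E_G\sum_{j\in G}d_jf_j^2+2L\operatorname{Var}_Gf. \tag{S7}$$

Let $v_k$ be the average of $\mathbb E\operatorname{Var}(f\mid S\cap T)$ over all sets $T$ of size $k$. Thus $v_0=\operatorname{Var}f$ and $v_p=0$. Removing a uniform element from a uniform $k$-set gives a uniform $(k-1)$-set. By the law of total variance, $v_{k-1}-v_k$ is therefore the average over $|T|=k$ of
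$$\frac1k\,\mathbb E\sum_{j\in G}\frac{\bar d_j}{1+\bar d_j}\left(\bar f(G)-\bar f(G\setminus j)\right)^2,\qquad G=S\cap T .$$
Each feature lies in $T$ with probability $k/p$, so (S7) gives
$$v_{k-1}\le\left(1+\frac{2L}k\right)v_k+\frac2p\,\mathcal D(f).$$
Since $\prod_{k\le p}(1+2L/k)\le(ep)^{2L}$, iteration gives $\operatorname{Var}f\le2(ep)^{2L}\mathcal D(f)$. Theorem 1(a) follows from (S3). $\square$

### C. Below the Threshold: Proof of Theorem 1(b)

We first construct pairs $(Z,u)$ with $|z_j|^2\le\epsilon$, and study (2) with $\sigma=1$ and $y=u$. The last step converts them to standardized datasets and treats (1).

**Step 1: a double well.** Since $\ell<\kappa$, there is a matrix $Z_0$, with all squared column norms strictly below $\epsilon$, whose evidence $P_0$ is not log-concave. Hence $-\ln P_0(u_0+tv)$ is nonconvex in $t$ for some $u_0$ and $v$. This function is smooth and bounded below.

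Add $\mu t^2/2$, with $\mu>0$ small enough that the sum is still nonconvex. The sum lies strictly above its convex envelope at some point $t^*$. Because it grows quadratically, the supporting line of the envelope at $t^*$ touches its graph on both sides of $t^*$. Subtract this line, and change $t$ affinely so that the outermost contact points are $0$ and $1$. After renaming the constants, we have a function
$$V(t)=-\ln P_0(u_0+tv)+\tfrac12\mu t^2-bt-b' \tag{S8}$$
with the following properties:

* $V\ge0$ and $V(0)=V(1)=0$;
* $V(t^*)>0$ for some $t^*\in(0,1)$;
* $V>0$ outside $[0,1]$, and $\liminf_{|t|\to\infty}V(t)/t^2>0$.

**Step 2: coupling small regressions.** Stack several regressions into a block-diagonal design $\tilde Z$. Let their stacked response be $\tilde u+F\phi$, for a matrix $F$ and a vector $\phi$. For $Q\succ0$, consider the joint law of $(S,\phi)$ proportional to
$$w^{|S|}\,\mathcal N(\tilde u+F\phi;\,0,\,I+\tilde Z_S\tilde Z_S^T)\;\mathcal N(\phi;\bar\phi,Q^{-1}). \tag{S9}$$
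Integrating out $\phi$ shows that $S$ has the posterior (2) for
$$Z=\Omega^{-1/2}\tilde Z,\qquad u=\Omega^{-1/2}(\tilde u+F\bar\phi),\qquad\Omega=I+FQ^{-1}F^T .$$
Since $\Omega\succeq I$, the column norms do not increase.

Summing over $S$ shows that the density of $\phi$ is proportional to the Gaussian factor times the product of the evidences of the blocks. Given $\phi$, each block has its own posterior (2).

**Step 3: slow mixing.** Take $N$ copies of $Z_0$, each with response $u_0+\phi v$ for a scalar $\phi$. Choose $Q=N\mu$ and $\bar\phi=b/\mu$. Then $\phi$ has density proportional to $e^{-NV(\phi)}$, and $|u|^2=O(N)$.

Choose $\eta>0$ so that $V>0$ on $[t^*-2\eta,t^*+2\eta]$. The integral of $e^{-NV}$ is bounded, and intervals of length $1/N$ at $0$ and $1$ each contribute at least a constant times $1/N$. Hence each of the events $\phi<t^*-\eta$ and $\phi>t^*+\eta$ has probability at least $c/N$. The event $|\phi-t^*|\le2\eta$ has exponentially small probability.

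Given the models $S_1,\dots,S_N$ of the blocks, $\phi$ is Gaussian with variance at most $1/(N\mu)$ and mean
$$m(S)=\frac{Nb-\sum_iv^T\Sigma_{S_i}^{-1}u_0}{N\mu+\sum_iv^T\Sigma_{S_i}^{-1}v}.$$
Thus $|\phi-m(S)|\le\eta$ except with exponentially small conditional probability. One Gibbs step changes $m(S)$ by $O(1/N)$.

Let $\mathcal A=\{m(S)>t^*\}$ and $\mathcal B=\{|m(S)-t^*|\le\eta\}$. For large $N$, both $\mathcal A$ and its complement have probability at least $c/(2N)$, while $\pi(\mathcal B)$ is exponentially small. Every step out of $\mathcal A$ starts in $\mathcal B$. Using the indicator of $\mathcal A$ as a test function gives
$$t_{\rm rel}\ge\frac{\pi(\mathcal A)\,\pi(\mathcal A^c)}{\pi(\mathcal B)}\ge e^{c'N}. \tag{S10}$$

**Step 4: encoding a graph.** We use the following consequence of the PCP theorem [24, 25]. There are constants $\Delta$ and $0<\gamma_1<\gamma_2$ for which it is NP-hard to distinguish whether a graph with $k$ vertices and maximum degree at most $\Delta$ has independence number at most $\gamma_1k$ or at least $\gamma_2k$.

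Given such a graph, put $\bar\gamma=(\gamma_1+\gamma_2)/2$ and $\gamma=(\gamma_2-\gamma_1)/2$. For $\phi=(\phi_0,\dots,\phi_k)$, define
$$H(\phi)=-\bar\gamma\phi_0-\frac{1-\phi_0}k\sum_{i=1}^k\phi_i+\frac1k\sum_{\text{edges }ij}\phi_i\phi_j,\qquad\|\phi\|^2=\phi_0^2+\frac1k\sum_{i=1}^k\phi_i^2 .$$
Constants $C$ below do not depend on the graph.

The function $H$ is multilinear, so its minimum on each face of $[0,1]^{k+1}$ is attained at a corner. On the face $\phi_0=0$, the minimum is $-1/k$ times the independence number. On the face $\phi_0=1$, it is $-\bar\gamma$. Let $\phi^*$ be a corner minimizing $H$ on the cube. Then $\phi_0^*=0$ if the independence number is large, and $\phi_0^*=1$ if it is small. Since $H$ is affine in $\phi_0$, on the cube we have
$$H(\phi)\ge H(\phi^*)+\gamma|\phi_0-\phi_0^*| .$$
For general $\phi$, let $D(\phi)$ be its distance from the cube in the norm $\|\cdot\|$. Because the degree is bounded,
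$$H(\phi)\ge H(\phi^*)+\gamma|\phi_0-\phi_0^*|-C(D+D^2). \tag{S11}$$

In (S9), use $Nk$ copies of $Z_0$ with response $u_0+\phi_0v$. For each $i\ge1$, use $N$ copies with response $u_0+\phi_iv$. Choose the Gaussian factor so that $\phi$ has density proportional to $e^{-Nk\mathcal H}$, where
$$\mathcal H(\phi)=V(\phi_0)+\frac1k\sum_{i=1}^kV(\phi_i)+\tau H(\phi).$$
This is possible for small $\tau>0$. Indeed, the terms $V$ contribute the quadratic form $\mu\|\phi\|^2/2$, and the quadratic part of $H$ is at most $C\|\phi\|^2$ in absolute value. So $Q\succ0$.

Fix a small $\eta>0$. By the properties of $V$, for all sufficiently small $\tau$,
$$V(t)\ge\frac\tau\eta\left(\operatorname{dist}(t,[0,1])^2-\eta^2\right)\quad\text{for all }t .$$
The terms $V$ in $\mathcal H$ therefore sum to at least $\tau(D^2/\eta-2\eta)$. Combining this with (S11) gives
$$\mathcal H(\phi)\ge\tau\left[H(\phi^*)+\gamma|\phi_0-\phi_0^*|+D^2-C\eta\right],$$
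with $C$ independent of $\eta$ and $\tau$.

On the other hand, $V$ vanishes at every coordinate of $\phi^*$. So $\mathcal H\le\tau[H(\phi^*)+\eta]$ on a box around $\phi^*$ whose side $\eta'$ does not depend on the graph. If $N\tau\ge1$, the integral of $e^{-Nk\tau D^2}$ is at most $3^{k+1}$. Hence, for every $\nu>0$,
$$\Pr\left(|\phi_0-\phi_0^*|>\nu\right)\le(3/\eta')^{k+1}\,e^{-Nk\tau(\gamma\nu-C\eta)}. \tag{S12}$$
Given $\nu$, we choose constants $\eta$, $\tau$ and $N$, in that order, to make this at most $e^{-k}$.

**Step 5: reading the answer from one feature.** Add a block with one observation and one feature $z$, where $0<z^2<\epsilon$. Give it the response $K\phi_0$, and call it feature 1. Conditional on $\phi$, its inclusion probability is $\pi_1(K\phi_0)$, as in Section IV A.

Choose $K$ so that $\pi_1(K/2)>1-\xi$. Then choose $\nu\in(0,1/2)$ so that $\pi_1(K\nu)<q$. The new block multiplies the density of $\phi$ by a factor that is bounded above everywhere and bounded away from zero for $|\phi_0|\le2$. The probability in (S12) therefore remains $O(e^{-k})$.

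For large $k$, it follows that $\pi(1\in S)<q$ if the independence number is large, and $\pi(1\in S)>1-\xi$ if it is small. Both inequalities hold with a constant margin.

The finitely many constants in this construction can be taken rational. A small change in $Z_0,u_0,v,\mu,b$ changes $V(t)$ by an arbitrarily small multiple of $1+t^2$. It thus changes $\mathcal H$ by an arbitrarily small multiple of $1+D^2$, which affects only the constants in (S12).

**Step 6: standardization and unknown variance.** Let $(Z,u)$ be one of these instances, with $p_1$ features. Append an observation with response $0$ and design entries $z_j'=\sqrt{\epsilon-|z_j|^2}$. Add $M$ features that equal $\sqrt\epsilon$ in this observation and vanish elsewhere. Every column now has squared norm $\epsilon$.

Suppose that $J$ of the new features are included. The likelihood of an original model $S$ is multiplied by the predictive density of the new observation, evaluated at $0$. In the original problem, $g_S$ has posterior covariance at most $I$ and posterior mean of norm at most $|u|$. The predictive law is therefore Gaussian, with squared mean at most $\epsilon p_1|u|^2$ and variance between $1+\epsilon J$ and $1+\epsilon J+\epsilon p_1$. Its density at $0$, divided by $\varphi(0)(1+\epsilon J)^{-1/2}$, lies between
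$$\exp\left(-\frac{\epsilon p_1(1+|u|^2)}{2(1+\epsilon J)}\right)\quad\text{and}\quad1 .$$
Under the prior, $J$ is binomial, and the values $J<qM/2$ make an exponentially small contribution to $\mathbb E(1+\epsilon J)^{-1/2}$. As $M\to\infty$, the marginal probability of each original model therefore changes by a factor within
$$\exp\left(\pm\left[\frac{p_1(1+|u|^2)}{qM}+o(1)\right]\right). \tag{S13}$$

Next append rows of zeros to the design until there are $n-1$ observations. Choose their responses so that the whole response has squared norm $n$. Map $\mathbb R^{n-1}$ isometrically onto the vectors in $\mathbb R^n$ that sum to zero, and set $\lambda=\ell n$ and $X=\sqrt\lambda Z$. The data are now standardized.

This operation preserves the determinants and replaces each $E_S$, which was at most $|u|^2$, by $n-|u|^2+E_S$. It leaves (2) unchanged. For (1), when $n\ge2|u|^2$,
$$\left(a_0+\tfrac n2\right)\ln\left(2b_0+n-|u|^2+E_S\right)=\text{const}+\tfrac12E_S+O\!\left(\frac{1+|u|^4}n\right).$$
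So (1) and (2) agree up to a factor $1+o(1)$, uniformly in $S$, for a polynomially large $n$ that does not depend on $M$.

For slow mixing, take $M$ to be a large constant multiple of $N$. The exponent in (S13) is then an arbitrarily small multiple of $N$. The sets in (S10) depend only on the original features, so that bound survives with a smaller constant, and $p=O(N)$.

For hardness, take $M>n$ polynomially large, so that (S13) is $1+o(1)$. All entries can be computed to polynomially many digits in polynomial time. Rounding changes each $\ln\pi(S)$ by $o(1)$, since the entries are polynomially bounded and $\Sigma_S\succeq I$. The constant margins in Step 5 absorb these errors. $\square$

### D. Locating the Threshold: Proof of Theorem 2

The lower bounds were proved in Section IV A. In this subsection, $\epsilon$ is any upper bound on the $|z_j|^2$, and $\rho=\epsilon/(1+\epsilon)$.

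Let $h_k$ be the Hermite polynomials that are orthonormal for the standard normal law. Mehler's formula states that the standard bivariate normal density with correlation $x$, divided by the product of its marginals, equals $\sum_{k\ge0}x^kh_k(t)h_k(t')$. In particular,
$$\sum_{k\ge0}x^kh_k(t)^2=\frac{e^{xt^2/(1+x)}}{\sqrt{1-x^2}},\qquad|x|<1. \tag{S14}$$

**Lemma 2.** *Suppose that, for some $c\in(0,1)$ and all real $t$,*
$$\epsilon t^2+\frac\epsilon4\sum_{k\ge2}\rho^{k-2}h_k(t)^2\le1+(1-c)\frac{w\,e^{t^2/2}}{\sqrt{1+\epsilon}}. \tag{S15}$$
*Then, for every $Z$ with $|z_j|^2\le\epsilon$, the evidence $P_Z$ is log-concave, and both (1) and (2) satisfy $\operatorname{Var}f\le\mathcal D(f)/c$ for all $f$.*

*Proof.*

**Step 1: the Bochner inequality.** This step is the argument of [17, 18, 20], applied to deletions. Define
$$\mathcal Lf(S)=\sum_{j\in S}d_j(S)f_j(S)-\sum_{j\notin S}f_j(S\cup j).$$
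For any function $\psi$ of the model, $\mathbb E[\psi\,\mathcal Lf]=\mathbb E\sum_{j\in S}d_jf_j\psi_j$. So $\mathcal L$ is self-adjoint, its quadratic form is $\mathcal D$, and its kernel consists of the constants.

Expand $\mathbb E(\mathcal Lf)^2$, and index each term by the largest model that occurs in it. The diagonal terms in the square of the second sum give $\mathcal D(f)$. Put
$$f_{ij}=f_i(S)-f_i(S\setminus j)=f_j(S)-f_j(S\setminus i).$$
The off-diagonal terms of that square and the cross terms contribute, for each ordered pair $i\ne j$ in $S$, the weight $\pi(S)d_{ij}$ times
$$(f_i-f_{ij})(f_j-f_{ij})-(f_i-f_{ij})f_j-(f_j-f_{ij})f_i=f_{ij}^2-f_if_j .$$
Dropping $f_{ij}^2$ gives $\mathbb E(\mathcal Lf)^2\ge\mathbb E\,\mathcal Q_S$, where
$$\mathcal Q_S=\sum_jd_jf_j^2+\Big(\sum_jd_jf_j\Big)^2-\sum_{i\ne j}d_{ij}f_if_j \tag{S16}$$
and all indices run over $S$.

**Step 2: known variance.** Given $S$ and $\theta$, we have $g_S\sim\mathcal N(\hat g,\Gamma)$, where
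$$\Gamma=(I+Z_S^TZ_S)^{-1},\qquad\hat g=\theta Z_S^T\Sigma_S^{-1}y,\qquad Z_S^T\Sigma_S^{-1}Z_S=I-\Gamma. \tag{S17}$$
Put $t_j=\hat g_j/\sqrt{\Gamma_{jj}}$ and $\rho_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$. For every design and $i\ne j$,
$$\frac1{\Gamma_{jj}}\le1+\epsilon,\qquad|\rho_{ij}|\le\rho,\qquad\sum_{j:\,j\ne i}\frac{\Gamma_{ij}^2}{\Gamma_{ii}^2}\le\frac\epsilon4. \tag{S18}$$

For the first two bounds, note that the marginal precision of $g_R$, for $R\subseteq S$, is $I+Z_R^T\Sigma_{S\setminus R}^{-1}Z_R$. The second summand is positive semidefinite, with diagonal entries at most $\epsilon$. Take $|R|=1$ and $|R|=2$.

For the third bound, let $Y=Z_{S\setminus i}$. The vector $(\Gamma_{ji}/\Gamma_{ii})_{j\ne i}$ equals $-(I+Y^TY)^{-1}Y^Tz_i$. The matrix $(I+Y^TY)^{-1}Y^T$ has singular values of the form $s/(1+s^2)\le1/2$.

By (S2) and Mehler's formula,
$$\frac1{d_j}=w\sqrt{\Gamma_{jj}}\,e^{t_j^2/2},\qquad\frac{d_{ij}}{d_id_j}=1+\sum_{k\ge1}\rho_{ij}^kh_k(t_i)h_k(t_j).$$
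With $\chi_j=d_jf_j$, equation (S16) becomes
$$\mathcal Q_S=\sum_j\Big(1+\frac1{d_j}\Big)\chi_j^2-\sum_{k\ge1}\sum_{i\ne j}\rho_{ij}^k\,h_k(t_i)\chi_i\,h_k(t_j)\chi_j .$$

Set $\alpha_j=\chi_j\hat g_j/\Gamma_{jj}$. Since $h_1(t)=t$, the inner sum for $k=1$ is
$$\sum_{i\ne j}\Gamma_{ij}\alpha_i\alpha_j=\sum_j(1-\Gamma_{jj})\alpha_j^2-\alpha^T(I-\Gamma)\alpha\le\epsilon\sum_jt_j^2\chi_j^2-\alpha^T(I-\Gamma)\alpha .$$
For $k\ge2$ and any real numbers $x_i$, (S18) gives
$$\sum_{i\ne j}|\rho_{ij}|^k|x_ix_j|\le\rho^{k-2}\sum_{i\ne j}\frac{\Gamma_{ij}^2}2\left(\frac{x_i^2}{\Gamma_{ii}^2}+\frac{x_j^2}{\Gamma_{jj}^2}\right)\le\frac\epsilon4\rho^{k-2}\sum_ix_i^2 .$$
Take $x_i=h_k(t_i)\chi_i$, sum over $k$, and apply (S15) at each $t_j$. The result is
$$\mathcal Q_S\ge c\sum_jd_jf_j^2+\alpha^T(I-\Gamma)\alpha. \tag{S19}$$

The last term is nonnegative, so $\mathbb E(\mathcal Lf)^2\ge c\,\mathcal D(f)$. Applied to eigenfunctions, this shows that every nonzero eigenvalue of $\mathcal L$ is at least $c$. That proves the variance bound for (2).

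**Step 3: unknown variance.** Mark the quantities of Step 2 with a superscript $\theta$. By (S2), the deletion ratios for (1) are $\mathbb E[d_j^\theta\mid S]$ and $\mathbb E[d_{ij}^\theta\mid S]$. Hence
$$\mathcal Q_S=\mathbb E[\mathcal Q_S^\theta\mid S]-\operatorname{Var}(\Psi(\theta)\mid S),\qquad\Psi(\theta)=\sum_jd_j^\theta f_j .$$
Differentiation gives $\Psi'(\theta)=-(Z_S\alpha^\theta)^T\Sigma_S^{-1}y$. By Cauchy–Schwarz and (S17),
$$\Psi'(\theta)^2\le E_S\;(\alpha^\theta)^T(I-\Gamma)\alpha^\theta .$$
Given $S$, the density of $\theta$ is proportional to $\omega(\theta)e^{-E_S\theta^2/2}$. The Brascamp–Lieb inequality therefore gives
$$\operatorname{Var}(\Psi\mid S)\le\mathbb E\left[(\alpha^\theta)^T(I-\Gamma)\alpha^\theta\mid S\right].$$
The last term of (S19) cancels this bound. Thus $\mathcal Q_S\ge c\sum_jd_jf_j^2$ for (1) as well, and the variance bound follows as before.

**Step 4: log-concavity.** Use (2) with $\sigma=1$ and $y=u$. For a direction $v$, let $\psi(S)=v^T\Sigma_S^{-1}u$. Differentiating (3) gives
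$$v^T\nabla^2\ln P_Z(u)\,v=\operatorname{Var}\psi-\mathbb E[v^T\Sigma_S^{-1}v]. \tag{S20}$$

Choose $f$ with $\mathcal Lf=\psi-\mathbb E\psi$, and define $\alpha$ from this $f$. By (S19),
$$\operatorname{Var}\psi=\mathbb E(\mathcal Lf)^2\ge\mathbb E[\alpha^T(I-\Gamma)\alpha].$$
The Sherman–Morrison formula and (S17) give $\psi_j=-(v^T\Sigma_S^{-1}z_j)\,\hat g_j/\Gamma_{jj}$. Consequently,
$$\operatorname{Var}\psi=\mathbb E\sum_jd_jf_j\psi_j=-\mathbb E[v^T\Sigma_S^{-1}Z_S\alpha]\le\sqrt{\mathbb E[v^T\Sigma_S^{-1}v]}\,\sqrt{\mathbb E[\alpha^T(I-\Gamma)\alpha]}.$$
The last two displays imply $\operatorname{Var}\psi\le\mathbb E[v^T\Sigma_S^{-1}v]$. So (S20) is nonpositive. $\square$

It remains to verify (S15) in the two cases of Theorem 2.

**The flat prior.** Take $w=\epsilon=1$ and $c=1/10$, so that $\rho=1/2$. By (S14), with $x=e^{t^2/6}\ge1$, condition (S15) reads
$$3\ln x+\frac2{\sqrt3}x^2-2\le\frac{0.9}{\sqrt2}x^3 .$$
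The tangent to the logarithm at $x=1.8$ gives $3\ln x\le1.67x-1.23$. It therefore suffices that
$$R(x)=0.63x^3-1.16x^2-1.67x+3.23\ge0\qquad\text{for }x\ge1 .$$
We have $R(1.8)>0.13$, $|R'(1.8)|<0.3$, and $R''>1$ on $[1,\infty)$. Hence $R>0.13-0.3^2/2>0$ there.

Lemma 2 gives $\kappa(1)\le1$. Together with (S3), it gives $t_{\rm rel}\le10(1+\sqrt2)p\le25p$ whenever $\lambda\ge n$.

**Sparse priors.** Put $m=4+2\ln(1/w)$, $\epsilon=1/(2m^2)$ and $c=1/2$. Then $\rho\le1/m$ and $t^2\le me^{t^2/m}$. By (S14) with $x=1/m$, the left side of (S15) is at most
$$\frac12\left(\frac1m+\frac1{4\sqrt{1-m^{-2}}}\right)e^{t^2/m}\le0.26\,e^{t^2/m}.$$
We have $w^{-2/m}\le e$, and $s^{2/m}\le1+s/2$ for $s\ge0$. Therefore
$$e^{t^2/m}=w^{-2/m}\left(we^{t^2/2}\right)^{2/m}\le e\left(1+\tfrac12we^{t^2/2}\right).$$
So the left side of (S15) is at most $0.71+0.36\,we^{t^2/2}$. Since $\epsilon\le1/32$, the right side is at least $1+0.49\,we^{t^2/2}$.

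Lemma 2 gives $\kappa(w)\le2m^2=8(2+\ln\frac1w)^2$. Together with (S3), it gives $t_{\rm rel}\le2(1+\sqrt{1+\epsilon}/w)\,p\le5p/w$. This completes the proof of Theorem 2. $\square$
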